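\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\St}{St}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Sharp Smoothed Complexity of Nonconvex Nonsmooth Low-Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Iteratively Reweighted Nuclear Norm (IRNN) algorithm minimizes a smooth loss plus a concave penalty on the singular values. Lu, Tang, Yan and Lin proved that its accumulation points are stationary, and their analysis allows $O(\varepsilon^{-2})$ steps longer than $\varepsilon$. We prove that, after an arbitrarily small Gaussian linear perturbation of the loss, a bounded run has only $O(\log(1/\varepsilon))$ such steps. The bound is explicit, counts from the first iteration, and holds for all initial points simultaneously. Its constant does not depend on the penalty, and no Kurdyka--\L ojasiewicz property is assumed. It also gives convergence of the whole sequence, with an explicit tail bound on the linear rate. The constant is exponential in $r(m+n-r)$ for $m\times n$ iterates of rank $r$, and we prove a matching lower bound for unrestricted rank. For least squares and iterates of rank at most $r$, the measurement noise alone gives the logarithmic bound in expectation, for almost every operator with more than $r(m+n-r)$ measurements.
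\end{abstract}

\section{Introduction}

We ask how many iterations are needed for the low-rank problem
\begin{equation}\label{eq:prob}
\min_{X\in\R^{m\times n}}F(X)=\sum_{i=1}^m g(\sigma_i(X))+f(X),
\end{equation}
where $m\le n$ and $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The assumptions are those of Lu, Tang, Yan and Lin \cite{lu14}.
\begin{itemize}
\item[\textbf{A1}] $g$ is continuous, concave and nondecreasing on $[0,\infty)$.
\item[\textbf{A2}] $\nabla f$ is Lipschitz continuous with constant $L$.
\item[\textbf{A3}] $F(X)\to\infty$ as $\|X\|\to\infty$.
\end{itemize}
A1 covers the $L_p$, SCAD, MCP, logarithm and capped $L_1$ penalties, so $g$ may have kinks or an infinite slope at zero. We always assume A1 and A2. A3 serves only to keep the iterates bounded.

The IRNN algorithm of \cite{lu14,lu16} solves (\ref{eq:prob}) by weighted singular value thresholding, with a parameter $\mu>L$. The main theorems of \cite{lu14} say that $F$ decreases by at least $\frac{\mu-L}{2}\|X^{k+1}-X^k\|^2$ at each step and that accumulation points are stationary. Thus $O(\varepsilon^{-2})$ steps are longer than $\varepsilon$. Convergence of the sequence itself is left open.

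Most later analyses use the Kurdyka--\L ojasiewicz (KL) framework of \cite{abs}. Convergence of the whole sequence was obtained in this way for smoothed and accelerated versions of IRNN \cite{sun,phan,wwy}. The rates of Wang, Wang and Yang \cite{wwy} are local and depend on a KL exponent, which is hard to estimate for low-rank problems \cite{ylp}. For gradient descent on definable functions, Josz \cite{josz} obtains uniform bounds on the length of trajectories, which give counts of order $1/\varepsilon$. A global and dimension-free linear rate for reweighted thresholding was recently proved by Wang et al.\ \cite{denoise}. It concerns the denoising loss $\frac12\|X-Y\|^2$ and penalties for which $F$ is strongly convex.

Another line of work perturbs the problem. Almost every linear perturbation of a lower-$C^2$ or semialgebraic function has nondegenerate critical points \cite{dl,dil}. Such statements are qualitative and give no explicit iteration count. Smoothed analysis \cite{st} asks for a count, and bounds of order $\log(1/\varepsilon)$ are known in that model for gradient methods in zero-sum games \cite{as}.

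In this work we carry out a smoothed analysis of (\ref{eq:prob}). Let $\A:\R^{m\times n}\to\R^d$ be linear, scaled so that $\|\A\|_2\le1$, and put
\begin{equation}\label{eq:noise}
f_\xi(X)=f(X)-\langle\xi,\A X\rangle,\qquad F_\xi(X)=F(X)-\langle\xi,\A X\rangle,\qquad \xi\sim\mathcal N(0,\rho^2I_d),\quad\rho>0.
\end{equation}
For $f(X)=\frac12\|\A X-b\|^2$, this amounts to observing $b+\xi$ in place of $b$. For a general loss one may take $\A$ to be the identity, and then our result reads as follows. With probability at least $1-\eta$, for all $\varepsilon\in(0,R]$, every run of IRNN on $F_\xi$ in the ball $\|X\|\le R$ has at most
\begin{equation}\label{eq:head}
\frac1\eta\cdot\frac{\mu}{\mu-L}\left[C\Big(1+\frac{\mu R+\|\nabla f(0)\|}{\rho\sqrt D}\Big)\right]^{D}\log_2\frac{4R}{\varepsilon}
\end{equation}
steps that are longer than $\varepsilon$ and end at rank at most $r$. Here $D=r(m+n-r)$ and $C$ is an absolute constant. The choice $r=m$ puts no restriction on the rank.

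We know of no earlier nonasymptotic logarithmic bound for IRNN in the generality of A1 and A2. The constant in (\ref{eq:head}) is large, but for $r=m$ Theorem \ref{thm:lower} shows that its exponent, the order of its base and the factor $1/\eta$ are all necessary.

The proof counts nearly critical values, an idea from Yomdin's quantitative Sard theorem \cite{yomdin}. We attach to each iteration a point of a $D$-dimensional manifold. For steps of length about $\varepsilon$, only boundedly many of these points can share a ball of radius $\varepsilon$. The manifold holds about $\varepsilon^{-D}$ such balls, and each is nearly critical with probability about $\varepsilon^D$. A maximal inequality then controls all scales at once.

\section{Nonconvex Nonsmooth Low-Rank Minimization with Noise}

In this section we recall the algorithm and introduce coordinates in which the nonsmoothness of $g$ disappears. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

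\subsection{Parametrizing the Supergradients}

A number $\gamma$ is a supergradient of $g$ at $s\ge0$ if $g(x)\le g(s)+\gamma(x-s)$ for all $x\ge0$. Following Minty \cite{minty}, define for $t\in\R$
\[
s(t)=\arg\min_{s\ge0}\Big\{\frac\mu2(s-t)^2-g(s)\Big\},\qquad \gamma(t)=\mu(s(t)-t).
\]
The problem is strongly convex. Its optimality condition says that $\gamma(t)$ is a supergradient at $s(t)$. Conversely, every pair $(s,\gamma)$ of a point and a supergradient is obtained from $t=s-\gamma/\mu$. Two such pairs satisfy $(s-s')(\gamma-\gamma')\le0$. Therefore
\begin{equation}\label{eq:minty}
|s(t)-s(t')|+|\gamma(t)-\gamma(t')|/\mu=|t-t'|,
\end{equation}
whatever the penalty is. We apply $s$ and $\gamma$ to vectors entrywise.

Fix a rank $q\in\{1,\dots,m\}$, and let $\St(m,q)$ be the set of $m\times q$ matrices with orthonormal columns. The manifold
\[
\Theta_q=\St(m,q)\times\St(n,q)\times\R^q
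\]
has dimension $D_q=q(m+n-q)$. For $\theta=(U,V,t)\in\Theta_q$ let $Q_U=I-UU^T$ and $Q_V=I-VV^T$. The tangent space $T=\{H:Q_UHQ_V=0\}$ also has dimension $D_q$, and its orthogonal projection is $P_TH=H-Q_UHQ_V$. Define
\begin{align*}
Z(\theta)&=U\Diag(s(t))V^T,&\varphi(\theta)&=\sum_{i\le q}g(s(t_i))+(m-q)g(0)+f_\xi(Z(\theta)),\\
G(\theta)&=U\Diag(\gamma(t))V^T,&\Psi(\theta)&=G(\theta)+P_T\nabla f_\xi(Z(\theta)).
\end{align*}
Thus $\varphi$ is the objective value at $Z$, and $\Psi$ is a stationarity residual.

\subsection{Iteratively Reweighted Nuclear Norm}

Given $X^k$, IRNN chooses weights $w_1\le\dots\le w_m$, where $w_i$ is a supergradient of $g$ at $\sigma_i(X^k)$. At a zero singular value the weight is $g'_+(0)$, possibly $+\infty$. It then computes an SVD and thresholds it:
\begin{equation}\label{eq:irnn}
Y^k=X^k-\frac1\mu\nabla f_\xi(X^k)=\sum_{i=1}^m y_iu_iv_i^T,\qquad
X^{k+1}=\sum_{i=1}^m\Big(y_i-\frac{w_i}\mu\Big)_+u_iv_i^T,
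\end{equation}
where $y_i=\sigma_i(Y^k)$. A \emph{run} is any sequence generated in this way, with any initial point and any admissible choices of weights and SVDs. We write $\delta_k=\|X^{k+1}-X^k\|$.

A point $X=\sum_i\sigma_iu_iv_i^T$ is \emph{stationary} if, for some such SVD, $-\nabla f_\xi(X)=\sum_i\gamma_iu_iv_i^T$, where $\gamma_i$ is a supergradient at $\sigma_i$ when $\sigma_i>0$, and $0\le\gamma_i\le g'_+(0)$ otherwise. By (\ref{eq:irnn}),
\begin{equation}\label{eq:res}
\Big\|\nabla f_\xi(X^k)+\sum_i\min(\mu y_i,w_i)u_iv_i^T\Big\|=\mu\delta_k .
\end{equation}
So $\delta_k\le\varepsilon$ is the natural stopping test. Passing to a subsequence along which the singular vectors converge, we also see from (\ref{eq:res}) that the limit of a convergent run is stationary.

Part (1) of the next lemma is due to \cite{lu14}.

\begin{lem}\label{lem:step}
Every run has the following properties.
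\begin{enumerate}
\item[(1)] $F_\xi(X^k)-F_\xi(X^{k+1})\ge\frac{\mu-L}2\delta_k^2$.
\item[(2)] Suppose $q=\rank X^{k+1}\ge1$. Define $\theta_k=(U,V,t)\in\Theta_q$ by $U=[u_1,\dots,u_q]$, $V=[v_1,\dots,v_q]$ and $t_i=\sigma_i(X^k)-w_i/\mu$. Then $\|\Psi(\theta_k)\|\le3\mu\delta_k$ and
\begin{equation}\label{eq:sandwich}
F_\xi(X^{k+1})-4\mu\delta_k^2\le\varphi(\theta_k)\le F_\xi(X^k)+4\mu\delta_k^2 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Write $\sigma_i=\sigma_i(X^k)$ and $\sigma_i^+=\sigma_i(X^{k+1})=(y_i-w_i/\mu)_+$. If $w_i=\infty$, then $\sigma_i=\sigma_i^+=0$, and we use the convention $\infty\cdot0=0$. For nonnegative nondecreasing weights, $X^{k+1}$ minimizes $\sum_iw_i\sigma_i(X)+\frac\mu2\|X-Y^k\|^2$ \cite{cdc}. (Infinite weights can be replaced by a large finite number without changing $X^{k+1}$.) Comparing with $X=X^k$ and using A2 gives
\[
W:=\sum_{i=1}^m\big[g(\sigma_i)+w_i(\sigma_i^+-\sigma_i)\big]+f_\xi(X^{k+1})\le F_\xi(X^k)-\frac{\mu-L}2\delta_k^2 .
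\]
The $i$-th bracket is at least $g(\sigma_i^+)$, which proves (1).

For $i\le q$ the weight $w_i$ is finite, $s(t_i)=\sigma_i$ and $\gamma(t_i)=w_i$. The vector of singular values is a $1$-Lipschitz function of the matrix, so $Z=Z(\theta_k)$ satisfies $\|Z-X^{k+1}\|\le\delta_k$. Also $G(\theta_k)=\mu P_T(Y^k-X^{k+1})$. Hence
\[
\Psi(\theta_k)=P_T\big[\mu(X^k-X^{k+1})+\nabla f_\xi(Z)-\nabla f_\xi(X^k)\big],
\]
and its norm is at most $(\mu+2L)\delta_k\le3\mu\delta_k$.

Let $e=\sum_{i\le q}w_i(\sigma_i^+-\sigma_i)+f_\xi(X^{k+1})-f_\xi(Z)$. Since $X^{k+1}-Z\in T$, the number $e$ differs from $\langle\Psi(\theta_k),X^{k+1}-Z\rangle$ by at most $L\delta_k^2/2$. Thus $|e|\le4\mu\delta_k^2$. Finally, $\varphi(\theta_k)+e$ is obtained from $W$ by replacing the brackets with $i>q$ by $g(0)=g(\sigma_i^+)$. It therefore lies between $F_\xi(X^{k+1})$ and $W$, which gives (\ref{eq:sandwich}).
\end{proof}

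\section{Convergence Analysis}

We first prove three lemmas for a fixed rank $q$, and then the two main theorems. We use the norm
\[
\|M\|_{(q)}=\Big(\sum_{i\le q}\sigma_i(M)^2\Big)^{1/2}=\max\{\langle M,H\rangle:\rank H\le q,\ \|H\|\le1\}.
\]
If $\Delta$ has $q$ columns, then $\|\Delta^TM\|\le\|\Delta\|_2\|M\|_{(q)}$. Given a scale $S>0$, equip $\Theta_q$ with the metric
\[
\dist(\theta,\theta')=S\|U-U'\|_2+S\|V-V'\|_2+\|t-t'\|.
\]
Call $\theta$ \emph{$S$-bounded} if $\|s(t)\|\le S$, $\|\gamma(t)\|\le\mu S$ and $\|\nabla f_\xi(Z(\theta))\|_{(q)}\le\mu S$. This implies $\|t\|\le2S$.

\begin{lem}\label{lem:two}
If $\theta$ is $S$-bounded and $h=\dist(\theta,\theta')\le S$, then
\[
\|\Psi(\theta')-\Psi(\theta)\|\le4\mu h,\qquad|\varphi(\theta')-\varphi(\theta)|\le\|\Psi(\theta)\|h+5\mu h^2 .
\]
\end{lem}
\begin{proof}
Primes denote quantities at $\theta'$, and $M=\nabla f_\xi(Z)$. By (\ref{eq:minty}), $\|Z'-Z\|\le h$, $\|G'-G\|\le\mu h$ and $\|s'\|\le2S$. From $UU^T-U'U'^T=(U-U')U^T+U'(U-U')^T$ and the same identity for $V$, we get for every matrix $H$
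\begin{equation}\label{eq:proj}
\|(P_T-P_{T'})H\|\le2\big(\|U-U'\|_2+\|V-V'\|_2\big)\|H\|_{(q)} .
\end{equation}
So $\|\Psi'-\Psi\|\le\mu h+Lh+2\mu h$, which is the first claim.

For the second claim, note that $M=\Psi-G+Q_UMQ_V$. Hence $\varphi'-\varphi-\langle\Psi,Z'-Z\rangle$ is the sum of
\begin{align*}
e_1&=\sum_i\big[g(s_i')-g(s_i)-\gamma_i(s_i'-s_i)\big],&e_2&=f_\xi(Z')-f_\xi(Z)-\langle M,Z'-Z\rangle,\\
e_3&=\langle M,Q_UZ'Q_V\rangle,&e_4&=\langle\gamma,s'\rangle-\langle G,Z'\rangle .
\end{align*}
Concavity gives $|e_1|\le\|\gamma'-\gamma\|\|s'-s\|\le\mu h^2$, and A2 gives $|e_2|\le\mu h^2/2$. The matrix $Q_UZ'Q_V=Q_U(U'-U)\Diag(s')(V'-V)^TQ_V$ has rank at most $q$ and norm at most $2h^2/S$. Thus $|e_3|\le2\mu h^2$.

Finally, put $A_1=U^T(U'-U)$ and $A_2=V^T(V'-V)$. Then
\[
-e_4=\sum_i\gamma_is_i'(A_1+A_2)_{ii}+\langle\Diag(\gamma)A_1,A_2\Diag(s')\rangle .
\]
Since $(A_1)_{ii}=-\frac12\|u_i'-u_i\|^2$, and likewise for $A_2$,
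\[
|e_4|\le\tfrac12\|\gamma\|\|s'\|\big(\|U'-U\|_2+\|V'-V\|_2\big)^2\le\mu h^2.\qedhere
\]
\end{proof}

Let $\nu_S$ be the probability measure on $\Theta_q$ under which $U$, $V$, $t$ are independent, $U$ and $V$ are Haar distributed, and $t$ is uniform in $\{\|t\|\le3S\}$. The next estimate is of a standard type \cite{szarek}.

\begin{lem}\label{lem:cover}
For $0<\eta\le1$, the set $\St(m,q)\times\St(n,q)$ has a Borel partition into at most $(C/\eta)^{D_q}$ cells of diameter at most $\eta$ for the metric $\|U-U'\|_2+\|V-V'\|_2$. If $\|t\|\le2S$ and $0<\varepsilon\le S$, the ball of radius $\varepsilon$ around $\theta=(U,V,t)$ has $\nu_S$-measure at least $(\varepsilon/(C_1S))^{D_q}$, with $C_1$ absolute.
\end{lem}
\begin{proof}
By the theory of principal angles, every $U\in\St(m,q)$ can be written as
\[
U=\exp\begin{pmatrix}0&-A_1^T\\A_1&0\end{pmatrix}\begin{pmatrix}\Diag(\pm1,1,\dots,1)\,e^{A_2}\\0\end{pmatrix},
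\]
where $A_2$ is skew-symmetric and $\|A_1\|_2,\|A_2\|_2\le\pi$. The pairs $(A_1,A_2)$ form a ball in a normed space of dimension $p_m=mq-q(q+1)/2$. On skew-symmetric matrices the exponential is $1$-Lipschitz for $\|\cdot\|_2$. The usual volume argument therefore covers $\St(m,q)$ by $2(C/\eta)^{p_m}$ sets of diameter at most $\eta$. By invariance, every ball of radius $\eta$ has Haar measure at least $\frac12(\eta/C)^{p_m}$. Both claims follow by taking products, because $p_m+p_n+q=D_q$.
\end{proof}

The scale $S$ must grow with the noise. To handle this, put $M_q(\xi)=\|\A^*\xi\|_{(q)}$ and define the weighted measure $d\PP'=\exp(\sqrt{D_q}\,M_q(\xi)/\rho)\,d\PP$.

\begin{lem}\label{lem:gauss}
For every subspace $E\subset\R^d$ of dimension $D_q$ and every Borel set $\mathcal B\subset\R^d$,
\[
\PP'(\mathcal B)\le(C/\rho)^{D_q}\sup_{y\in E^\perp}\operatorname{vol}\{x\in E:x+y\in\mathcal B\}.
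\]
\end{lem}
\begin{proof}
Write $D=D_q$ and $\xi=x+y$, with independent components $x\in E$ and $y\in E^\perp$. Then $M_q(\xi)\le\|x\|+M_q(y)$. The density of $x$, multiplied by $\exp(\sqrt D\|x\|/\rho)$, is at most $e^{D/2}\rho^{-D}$.

The Gaussian matrix $\A^*y$ has covariance at most $\rho^2I$. By Jensen's inequality and Gordon's bound for matrices with independent Gaussian entries \cite{ds}, $\E\|\A^*y\|_2\le\rho(\sqrt m+\sqrt n)$. Since $D\ge qn$, we obtain $\E M_q(y)\le2\rho\sqrt D$. The function $M_q$ is $1$-Lipschitz, so Gaussian concentration \cite[Theorem 5.5]{blm} gives $\E\exp(\sqrt D M_q(y)/\rho)\le e^{2D+D/2}$. Fubini's theorem completes the proof.
\end{proof}

The noise has to reach the tangent spaces of the iterates, and we measure this in two ways. Let $\A_T$ be the restriction of $\A$ to $T$, and define
\[
a(U,V)=\min_{H\in T,\ \|H\|=1}\|\A H\|,\qquad J_q(\A)=\int\det(\A_T^*\A_T)^{-1/2}\,dU\,dV\in[1,\infty],
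\]
where the integral uses the Haar probability measures. For $X\ne0$ with compact SVD $U\Sigma V^T$ put $a(X)=a(U,V)$, and put $a(0)=1$. If $\A$ is the identity, then $a\equiv1$ and $J_q=1$.

\begin{defi}
Fix $R>0$, $r\in\{1,\dots,m\}$ and $\alpha\in[0,1]$. Iteration $k$ of a run is \emph{counted} if $\|X^k\|,\|X^{k+1}\|\le R$, $\rank X^{k+1}\le r$ and $a(X^{k+1})\ge\alpha$.
\end{defi}

If $\A$ is injective, we may take $r=m$ and let $\alpha$ be its least singular value. Then every iteration in the ball is counted.

\begin{theo}\label{thm:count}
Let $D=r(m+n-r)$, $B=\mu R+\|\nabla f(0)\|$ and
\[
K=\frac{\mu}{\mu-L}\left[C_0\Big(1+\frac{B}{\rho\sqrt D}\Big)\right]^D,
\]
where $C_0$ is a sufficiently large absolute constant. There are Borel functions $N_0(\xi),N_1(\xi),\dots\ge1$ such that every run on $F_\xi$ has at most $N_j(\xi)$ counted iterations with $2^{-j}R<\delta_k\le2^{1-j}R$, and the following bounds hold.
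\begin{enumerate}
\item[(1)] For every $j$, $\E N_j\le KJ$. Here $J=\alpha^{-D}$ if $\alpha>0$, and $J=\max_{q\le r}J_q(\A)$ if $\alpha=0$.
\item[(2)] If $\alpha>0$, then $N=\sup_jN_j$ satisfies $\PP(N>\tau)\le K\alpha^{-2D}/\tau$ for all $\tau>0$.
\end{enumerate}
In particular, for $0<\varepsilon\le R$, the number of counted iterations with $\delta_k>\varepsilon$ is bounded, for all runs at once, by a random variable with mean at most $KJ\log_2(4R/\varepsilon)$. It is also at most $N\log_2(4R/\varepsilon)$.
\end{theo}
\begin{proof}
Fix $q\in\{1,\dots,r\}$. Until the last step we consider only iterations with $\rank X^{k+1}=q$, and $D$ stands for $D_q$. Put
\[
\ell(\xi)=1+\Big\lfloor\frac{M_q(\xi)}{\rho\sqrt D}\Big\rfloor,\qquad S_\ell=\frac{2B+\ell\rho\sqrt D}{\mu},\qquad n_0=\frac{194\mu}{\mu-L},\qquad \mathcal G=\{\theta:a(U,V)\ge\alpha/2\}.
\]

\emph{First, we bound the count for fixed $\xi$.} Let $S=S_{\ell(\xi)}$, so that $S\ge2R$. On the ball of radius $R$ we have $\|\nabla f_\xi\|_{(q)}\le B+M_q(\xi)$. For a counted iteration, the point $\theta_k$ satisfies $\|Z\|=\|s\|\le\|X^k\|\le R$ and $\|\gamma\|\le\mu\|Y^k\|_{(q)}\le2B+M_q(\xi)$. So $\theta_k$ is $S$-bounded.

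Fix a run and $0<\varepsilon\le2R$. For each counted $k$ with $\varepsilon/2<\delta_k\le\varepsilon$, let $\mathcal U_k$ be the ball of radius $\varepsilon$ around $\theta_k$. By Lemmas \ref{lem:step} and \ref{lem:two}, every $\theta\in\mathcal U_k$ satisfies
\[
\|\Psi(\theta)\|\le7\mu\varepsilon,\qquad|\varphi(\theta)-\varphi(\theta_k)|\le8\mu\varepsilon^2 .
\]
Suppose that one point lies in the balls with indices $k_1<\dots<k_p$, where $p\ge2$. Descent at the steps $k_2,\dots,k_{p-1}$ and (\ref{eq:sandwich}) give
\[
(p-2)\frac{\mu-L}{8}\varepsilon^2\le F_\xi(X^{k_1+1})-F_\xi(X^{k_p})\le\varphi(\theta_{k_1})-\varphi(\theta_{k_p})+8\mu\varepsilon^2\le24\mu\varepsilon^2 .
\]
Hence $p\le n_0$. By Lemma \ref{lem:cover}, the number of indices $k$ is at most $n_0(C_1S/\varepsilon)^D\nu_S(\bigcup_k\mathcal U_k)$.

By (\ref{eq:proj}), $a(U',V')\ge a(U,V)-4(\|U-U'\|_2+\|V-V'\|_2)$. So if $\varepsilon\le\alpha S/8$, the balls lie in $\mathcal G$. This is also true if $\alpha=0$. In these two cases the count is at most
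\begin{equation}\label{eq:n}
n_q(\varepsilon)=n_0(C_1S/\varepsilon)^D\,\nu_S\{\theta\in\mathcal G:\|\Psi(\theta)\|\le7\mu\varepsilon\}.
\end{equation}
In the remaining case, $\varepsilon>\alpha S/8>0$, it is at most $n_q(\varepsilon):=n_0(8C_1/\alpha)^D$. In all cases $n_q(\varepsilon)$ is a Borel function of $\xi$ that does not depend on the run.

\emph{Second, we take expectations.} The residual is affine in the noise: $\Psi(\theta)=\Psi_0(\theta)-\A_T^*\xi$, where $\A_T^*=P_T\A^*$ and $\Psi_0$ is deterministic. The unit ball of $\R^D$ has volume $\omega_D\le(C/\sqrt D)^D$. If $\A_T$ is injective, Lemma \ref{lem:gauss} with $E=\A T$ gives
\begin{equation}\label{eq:small}
\PP'\{\|\Psi(\theta)\|\le7\mu\varepsilon\}\le\Big(\frac{C\mu\varepsilon}{\rho\sqrt D}\Big)^D\det(\A_T^*\A_T)^{-1/2}.
\end{equation}
Otherwise the right-hand side is infinite. When $\alpha>0$, the last factor is at most $(2/\alpha)^D$ on $\mathcal G$.

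On the event $\{\ell(\xi)=\ell\}$ we have $d\PP\le e^{-(\ell-1)D}d\PP'$. Moreover, since $\ell e^{1-\ell}\le1$ and $\sum_\ell \ell e^{1-\ell}<3$,
\begin{equation}\label{eq:levels}
\sum_{\ell\ge1}e^{-(\ell-1)D}\Big(\frac{\mu S_\ell}{\rho\sqrt D}\Big)^D\le3\cdot2^D\Big(1+\frac B{\rho\sqrt D}\Big)^D .
\end{equation}
Integrate (\ref{eq:small}) over $\mathcal G$ against $\nu_{S_\ell}$, insert the result in (\ref{eq:n}), and sum over $\ell$. The powers of $\varepsilon$ cancel. With $K_q=n_0[C(1+B/(\rho\sqrt D))]^D$ we obtain
\begin{equation}\label{eq:mean}
\E\,n_q(\varepsilon)\le K_q\alpha^{-D}\quad(\alpha>0),\qquad \E\,n_q(\varepsilon)\le K_qJ_q(\A)\quad(\alpha=0).
\end{equation}
The first bound also absorbs the constant value $n_0(8C_1/\alpha)^D$.

\emph{Third, we control all scales together.} Let $\alpha>0$. By Lemma \ref{lem:cover}, split $\mathcal G$ according to $(U,V)$ into $P\le(C/\alpha)^D$ nonempty cells $\mathcal G_i$, on each of which $(U,V)$ varies by at most $\alpha/8$. Fix a cell, take the tangent space $T_0$ of one of its points, and put $E=\A T_0$. For $x\in E$ we have $\|\A_{T_0}^*x\|\ge\frac\alpha2\|x\|$. By (\ref{eq:proj}), $\|\A_T^*x\|\ge\frac\alpha4\|x\|$ throughout the cell, so $\A_T^*:E\to T$ is invertible.

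Write $\xi=x+y$ with $x\in E$ and $y\in E^\perp$. For given $y$ and $\theta\in\mathcal G_i$, there is thus a unique value $\chi_y(\theta)\in E$ of $x$ for which $\Psi(\theta)=0$. For every $x$,
\begin{equation}\label{eq:chi}
\|x-\chi_y(\theta)\|\le\frac4\alpha\|\Psi(\theta)\| .
\end{equation}
Fix $\ell$, and let $\pi_y$ be the image under $\chi_y$ of the restriction of $\nu_{S_\ell}$ to $\mathcal G_i$. Then
\[
\nu_{S_\ell}\{\theta\in\mathcal G_i:\|\Psi(\theta)\|\le7\mu\varepsilon\}\le\pi_y\{x':\|x'-x\|\le28\mu\varepsilon/\alpha\}.
\]
The Hardy--Littlewood inequality for a finite measure $\pi$ on $\R^D$ \cite[Theorem 7.4]{rudin} states that
\[
\operatorname{vol}\Big\{x:\sup_{h>0}h^{-D}\pi\{x':\|x'-x\|\le h\}>u\Big\}\le3^D\omega_D\,\pi(\R^D)/u .
\]
Apply it to $\pi_y$, whose mass is $\nu_{S_\ell}(\mathcal G_i)$, and use Lemma \ref{lem:gauss}. A union bound over the cells, with threshold $u/P$ in each, gives
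\[
\PP'\Big\{\sup_{\varepsilon>0}\varepsilon^{-D}\nu_{S_\ell}\{\theta\in\mathcal G:\|\Psi(\theta)\|\le7\mu\varepsilon\}>u\Big\}\le\frac Pu\Big(\frac{C\mu}{\alpha\rho\sqrt D}\Big)^D .
\]
Take $u=\tau/(n_0(C_1S_\ell)^D)$ and sum over $\ell$ using (\ref{eq:levels}). After enlarging the constant in $K_q$,
\begin{equation}\label{eq:tail}
\PP\Big\{\sup_jn_q(2^{1-j}R)>\tau\Big\}\le K_q\alpha^{-2D}/\tau .
\end{equation}
The constant value $n_0(8C_1/\alpha)^D$ causes no difficulty, since (\ref{eq:tail}) is trivial for $\tau$ below it.

\emph{Finally, we sum over the ranks.} By Lemma \ref{lem:step}(1), at most one iteration of a run has $X^{k+1}=0$ and $\delta_k>0$. Set $N_j=1+\sum_{q=1}^rn_q(2^{1-j}R)$. The dimension $D_q$ increases with $q$, and $(1+B/(\rho\sqrt D))^D$ increases with $D$. So (1) follows from (\ref{eq:mean}). Statement (2) is trivial for $\tau\le2$. For $\tau>2$ it follows from (\ref{eq:tail}) with threshold $\tau/(2r)$, because $2r^2\le C^{D_r}$. The last assertions hold because at most $\log_2(4R/\varepsilon)$ indices $j\ge0$ satisfy $2^{1-j}R>\varepsilon$.
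\end{proof}

\begin{theo}\label{thm:conv}
In the setting of Theorem \ref{thm:count}, suppose $J<\infty$. Almost surely, every run in which all but finitely many iterations are counted has the following properties.
\begin{enumerate}
\item[(1)] It converges to a stationary point $X^*$. Its counted steps have total length at most $\sum_j2^{1-j}RN_j$, a random variable with mean at most $4RKJ$.
\item[(2)] If $\alpha>0$, then $\limsup_k\|X^k-X^*\|^{1/k}\le2^{-1/N}<1$, where $\PP(N>\tau)\le K\alpha^{-2D}/\tau$.
\end{enumerate}
\end{theo}
\begin{proof}
The length bound is immediate from Theorem \ref{thm:count}. It is almost surely finite, so the run is a Cauchy sequence. Its limit is stationary by (\ref{eq:res}).

For (2), we first show that, for almost every $\xi$, each zero $\theta^*$ of $\Psi$ with $a(U^*,V^*)>0$ satisfies
\begin{equation}\label{eq:reg}
\dist(\theta,\theta^*)=O(\|\Psi(\theta)\|)\qquad(\theta\to\theta^*).
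\end{equation}
The argument is in the spirit of \cite{dl}. Cover $\{a>0\}\subset\Theta_q$ by countably many open sets on each of which $\chi_y$ is defined and satisfies (\ref{eq:chi}), with some positive constant in place of $\alpha$. For fixed $y$, the map $\chi_y$ is locally Lipschitz between manifolds of equal dimension. Its points of nondifferentiability form a null set by Rademacher's theorem, and so their image is null. The points where its derivative is singular have null image by the area formula \cite{eg}. For every other $x$, each $\theta^*\in\chi_y^{-1}(x)$ has an invertible derivative, and (\ref{eq:chi}) gives (\ref{eq:reg}). The exceptional set of $\xi$ is the projection of a Borel set, hence Lebesgue measurable. It is null by Fubini's theorem.

Fix a nonexceptional $\xi$ with $N<\infty$, and a run. We claim that there are $k_0$ and $C'$, depending on the run, such that
\begin{equation}\label{eq:gap}
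F_\xi(X^{k+1})-F_\xi(X^*)\le C'\delta_k^2\qquad(k\ge k_0).
\end{equation}
If not, choose $k_i\to\infty$ for which the left-hand side exceeds $i\delta_{k_i}^2$, with $\rank X^{k_i+1}=q$ constant. We have $q\ge1$, since otherwise $X^{k_i+1}=0=X^*$. Along a further subsequence, $\theta_{k_i}$ converges to an $S$-bounded point $\theta^*$ with $a(U^*,V^*)\ge\alpha$. Lemma \ref{lem:step} gives $\Psi(\theta^*)=0$ and $\varphi(\theta^*)=F_\xi(X^*)$. By (\ref{eq:sandwich}), Lemma \ref{lem:two} and (\ref{eq:reg}),
\[
F_\xi(X^{k_i+1})-F_\xi(X^*)\le4\mu\delta_{k_i}^2+5\mu\dist(\theta_{k_i},\theta^*)^2=O(\delta_{k_i}^2).
\]
This contradiction proves (\ref{eq:gap}).

Enlarge $k_0$ so that all iterations from $k_0$ on are counted. By (\ref{eq:gap}) and descent, there is $C''\ge2$ such that $\delta_k<C''\delta_i$ whenever $k_0\le i<k$ and $\delta_k>0$. Theorem \ref{thm:count} with $\varepsilon=\delta_k/C''$ now gives $k-k_0\le N\log_2(4RC''/\delta_k)$. Hence $\delta_k=O(2^{-k/N})$, and summing the tail proves (2).
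\end{proof}

It remains to explain how A3 supplies the radius $R$. For least squares, A3 is unaffected by a change of $b$, so all runs are bounded. For a general loss, fix $R_0$ and choose $R\ge R_0$ such that $F>1+\max_{\|X\|\le R_0}F$ outside the ball of radius $R$. Put $R'=2R+(\|\nabla f(0)\|+1)/\mu$, and suppose $\|\xi\|\le\min\{1,1/(2R')\}$. This event has probability tending to one as $\rho\to0$. If $\|X^0\|\le R_0$ and $\|X^k\|\le R$, then $\|X^{k+1}\|\le\|Y^k\|\le R'$. Descent gives $F(X^{k+1})\le F(X^0)+1$, so $\|X^{k+1}\|\le R$. By induction the whole run stays in the ball.

\section{Extension to Other Problems}

The proofs apply equally to penalties $\sum_ig_i(\sigma_i(X))$, where each $g_i$ satisfies A1 and the chosen weights are nondecreasing. One defines $s(t_i)$ and $\gamma(t_i)$ from $g_i$ and sets $\varphi=\sum_{i\le q}g_i(s(t_i))+\sum_{i>q}g_i(0)+f_\xi(Z)$. No estimate changes, since concavity was always used for one index at a time. This covers the truncated nuclear norm considered in \cite{lu14}. It also covers singular value projection \cite{jmd}: take $g_i=0$ for $i\le r$, $g_i(x)=\sqrt x$ for $i>r$, and $\rank X^0\le r$.

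The theorems also apply when there are far fewer than $mn$ noisy measurements. The condition $a(X)\ge\alpha$ is the injectivity on the tangent space that is familiar from matrix completion \cite{cr}. It can be dropped, by taking $\alpha=0$, whenever the integrals $J_q$ are finite.

\begin{prop}\label{prop:J}
We have $J_q(\A)<\infty$ for all $q\le r$ in each of the following cases:
\begin{enumerate}
\item[(1)] for almost every $\A$, if $d>r(m+n-r)$;
\item[(2)] for the operator that samples the entries in a set $\Omega$, if every row and every column has at most $p$ missing entries and $(6p+1)r\le m$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) Finiteness is invariant under scaling, so let $\A$ have independent standard Gaussian entries. For fixed $T$, $\det(\A_T^*\A_T)^{1/2}$ is distributed as a product of independent chi variables with $d,d-1,\dots,d-D_q+1$ degrees of freedom \cite{muir}. All these numbers are at least $2$, so the reciprocal is integrable. Fubini's theorem gives the claim.

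(2) We may assume $p\ge1$. The eigenvalues of $I-\A_T^*\A_T$ lie in $[0,1]$, and their sum is
\[
\sum_{(i,j)\notin\Omega}\|P_T(e_ie_j^T)\|^2\le\sum_{(i,j)\notin\Omega}\big(\|U^Te_i\|^2+\|V^Te_j\|^2\big)\le2pq .
\]
At most $4pq$ of them exceed $1/2$. With $a=a(U,V)$, this gives $\det(\A_T^*\A_T)^{-1/2}\le2^{D_q/2}a^{-4pq}$.

Take $H\in T$ with $\|H\|=1$ and $\|\A H\|=a$. Its rank is at most $2q$. Choose columns of $H$ that form a basis of maximal volume for its column space. By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. Their missing entries lie in a set $\mathcal I$ of $2pq$ rows, so the rows of $H$ outside $\mathcal I$ have total norm at most $a\sqrt{2qn}$. The same argument for $H^T$ gives a set $\mathcal I'$ of $2pq$ columns. The part $H_0$ of $H$ supported on $\mathcal I\times\mathcal I'$ therefore satisfies $\|H-H_0\|\le\eta:=2a\sqrt{2qn}$.

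Let $\beta(U)$ be the minimum of $\sigma_q(\tilde U)$ over the matrices $\tilde U$ obtained by deleting $2pq$ rows of $U$. Then $\|Q_Ux\|\ge\beta(U)\|x\|$ for every $x$ with at most $2pq$ nonzero entries. Since $Q_UHQ_V=0$, we get $\beta(U)\beta(V)(1-\eta)\le\|Q_UH_0Q_V\|\le\eta$. Hence $a\ge\beta(U)\beta(V)/(4\sqrt{2qn})$.

For a fixed set of deleted rows, $\sigma_q(\tilde U)^2\ge\det(\tilde U^T\tilde U)$. This determinant has Wilks' distribution, that of a product of independent $\mathrm{Beta}\big(\frac{m-2pq-i+1}2,pq\big)$ variables, $i=1,\dots,q$ \cite{muir}. Its moment of order $-2pq$ is finite because $6pq+q\le m$. So $\beta(U)^{-4pq}$ is integrable. The same holds for $V$, and $U$ and $V$ are independent.
\end{proof}

In both cases, noise in the observations alone gives an expected count of $O(\log(1/\varepsilon))$ for iterations of rank at most $r$ in a ball. No restricted isometry or incoherence condition is needed. For the $L_p$ penalty the rank never increases, so the rank condition holds as soon as $\rank X^0\le r$.

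\section{Lower Bounds and Examples}

\subsection{Sharpness of the Constant}

Let $\A$ be the identity, $r=m$, $\alpha=1$ and $D=mn$.

\begin{theo}\label{thm:lower}
There is an absolute constant $L\ge4$ with the following property. Let $\mu=2L$, $0<\eta\le1$ and $\Lambda=R/(64\rho\sqrt D)\ge1$. There are a nonnegative loss $f$ with $\|\nabla f(0)\|\le CR$ and a capped $L_1$ penalty $g$, satisfying A1--A3, such that the following holds with probability at least $\eta/10$. Some run in the ball of radius $R$ has at least $\Lambda^D/\eta$ steps with $2^{-j}R<\delta_k\le2^{1-j}R$, for every sufficiently large $j$.
\end{theo}
\begin{proof}
Put $h=8\rho\sqrt D$ and $\kappa=\eta\Lambda^{-D}\le1$. By a volume argument, the ball of radius $R/2$ contains $P=\lceil\Lambda^D\rceil$ points $X_1,\dots,X_P$ at mutual distances at least $4h$. Write $X-X_i=(x,y)$, where $x$ is the $(1,1)$ entry and $y$ collects the other entries. Define
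\[
f_i(X)=i\kappa\rho\,x+\frac\kappa2x^2+\frac12\|y\|^2 .
\]
Let $\zeta$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set
\[
f(X)=\sum_{i=1}^P\zeta\big(\|X-X_i\|/h\big)f_i(X)+(\|X\|-R)_+^2+\text{const},
\]
with the constant chosen to make $f\ge0$. We have $i\kappa\rho\le2\rho\le h$. On the $i$-th support, therefore, $|f_i|\le4h^2$, $\|\nabla f_i\|\le3h$ and $\|\nabla^2f_i\|_2\le1$. The supports have disjoint interiors, so $\nabla f$ has an absolute Lipschitz constant $L\ge4$. Also $\|\nabla f(0)\|\le Ch\le CR$, and $f$ is coercive.

Split $\xi=(\xi_x,\xi_y)$ in the same way. The events $0\le\xi_x\le\eta\rho$ and $\|\xi_y\|\le h/4$ are independent, with probabilities at least $\eta/5$ and $3/4$. When both occur, let $i$ be the first index with $|\xi_x-i\kappa\rho|\le\kappa\rho$. It exists because $P\kappa\ge\eta$. Then $\nabla f_\xi$ vanishes at
\[
X^*=X_i+\big((\xi_x-i\kappa\rho)/\kappa,\ \xi_y\big),\qquad\|X^*-X_i\|\le h/2 .
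\]
The map $\xi\mapsto X^*$ consists of finitely many invertible affine pieces, so $X^*$ has full rank almost surely. Choose $\tau_0>0$ so small that the two events and $\sigma_m(X^*)>\tau_0$ hold together with probability at least $\eta/10$. Let $g(s)=\min(s,\tau_0)$.

Near $X^*$ all weights vanish. For small $u>0$, the sequence $X^k=X^*+(u(1-\kappa/\mu)^k,0)$ is therefore a run. Its step lengths decrease with ratio $1-\kappa/\mu$. Since $\mu\ge8$, each dyadic interval below $\delta_0$ contains at least $0.6\mu/\kappa-1\ge1/\kappa$ of them.
\end{proof}

For these instances Theorem \ref{thm:count} gives $N\le(C\Lambda)^D/\eta$ with probability at least $1-\eta$. The two bounds agree up to the absolute constant in the base. Both concern the worst initial point.

\subsection{Necessity of the Noise}

Without noise, the logarithmic bound fails even for scalar least squares. Take $g(s)=4\log(1+s)$, $f(x)=\frac12(x-3)^2$ and $x^0>1$. Then $u_k=x^k-1$ satisfies $u_{k+1}=u_k-u_k^2/(\mu(2+u_k))$. So $u_k\sim2\mu/k$ and $\delta_k\sim2\mu/k^2$. The number of steps longer than $\varepsilon$ is of order $\varepsilon^{-1/2}$.

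Some condition on $\A$ is also needed. Take $m=n=2$, $\A X=X_{11}$, $f(X)=\frac12X_{11}^2$ and $g'(s)=(1-s)_+^2$. For $1<\xi<2$ and small $u_0>0$, start at $\Diag(\xi,1-u_0)$. As long as $u_k\le1/2$, the iterates are $\Diag(\xi,1-u_k)$ with $u_{k+1}=u_k+u_k^2/\mu$. By induction, $u_0\le u_k\le2u_0$ for $k\le\mu/(4u_0)$. The choice $u_0=\sqrt{2\mu\varepsilon}$ gives at least $c\,\varepsilon^{-1/2}$ steps longer than $\varepsilon$, on an event that does not depend on $\varepsilon$.

\section{Conclusions and Future Work}

Under the assumptions of \cite{lu14}, Gaussian noise reduces the number of IRNN steps longer than $\varepsilon$ from $O(\varepsilon^{-2})$ to $O(\log(1/\varepsilon))$. The bound is explicit, uniform over penalties and initial points, and sharp for unrestricted rank. It also turns stationarity of accumulation points into convergence of the whole sequence at a quantified linear rate.

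The results concern stationarity, not local minimality. They say nothing about a prescribed noiseless instance, for which KL arguments remain the available tool. We leave open whether the exponent $r(m+n-r)$ is sharp for $r<m$, and whether a prescribed initial point such as $X^0=0$ admits a smaller constant. It would also be useful to determine which sampling patterns sparser than those of Proposition \ref{prop:J} have $J_q<\infty$.

{\small
\begin{thebibliography}{99}
\bibitem{as} I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. In \emph{NeurIPS}, 2024.
\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137, 2013.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
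\bibitem{cr} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem{cdc} K. Chen, H. Dong, and K.-S. Chan. Reduced rank regression via adaptive nuclear norm penalization. \emph{Biometrika}, 100, 2013.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{dil} D. Drusvyatskiy, A. Ioffe, and A. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{dl} D. Drusvyatskiy and A. Lewis. Generic nondegeneracy in convex optimization. \emph{Proc. Amer. Math. Soc.}, 139, 2011.
\bibitem{eg} L. Evans and R. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{jmd} P. Jain, R. Meka, and I. Dhillon. Guaranteed rank minimization via singular value projection. In \emph{NIPS}, 2010.
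\bibitem{josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.}, 202, 2023.
\bibitem{lu14} C. Lu, J. Tang, S. Yan, and Z. Lin. Generalized nonconvex nonsmooth low-rank minimization. In \emph{CVPR}, 2014. arXiv:1404.7306.
\bibitem{lu16} C. Lu, J. Tang, S. Yan, and Z. Lin. Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm. \emph{IEEE Trans. Image Process.}, 25, 2016.
\bibitem{minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem{muir} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{phan} D. N. Phan and T. N. Nguyen. An accelerated IRNN-iteratively reweighted nuclear norm algorithm for nonconvex nonsmooth low-rank minimization problems. \emph{J. Comput. Appl. Math.}, 396, 2021.
\bibitem{rudin} W. Rudin. \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.
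\bibitem{st} D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{J. ACM}, 51, 2004.
\bibitem{sun} T. Sun, H. Jiang, and L. Cheng. Convergence of proximal iteratively reweighted nuclear norm algorithm for image processing. \emph{IEEE Trans. Image Process.}, 26, 2017.
\bibitem{szarek} S. Szarek. Metric entropy of homogeneous spaces. \emph{Banach Center Publ.}, 43, 1998.
\bibitem{wwy} H. Wang, Y. Wang, and X. Yang. Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713, 2024.
\bibitem{denoise} W. Wang, J. Zhang, Y. Yan, et al. Nonconvex singular-value shrinkage for low-rank image denoising: global linear convergence and oracle error bounds. arXiv:2612.06100, 2026.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\bibitem{ylp} P. Yu, G. Li, and T. K. Pong. Kurdyka--\L ojasiewicz exponent via inf-projection. arXiv:1902.03635, 2019.
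\end{thebibliography}
}
\end{document}
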